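\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Sm}{\mathcal{S}}
\newcommand{\Ls}{L^{\star}}
\newcommand{\ws}{w^{\star}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\gap}{gap}

\title{The Optimal Small-Loss Exponent of Mini-Batch Methods\\ in Banach Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mini-batch mirror descent on $m$ non-negative smooth losses has leading error $\sqrt{\Ls/m}$, where $\Ls$ is the optimal expected loss. The analysis needs a strongly convex regularizer, but only a convex \emph{expected} loss. We determine what is possible without the regularizer, in every infinite-dimensional Banach space in which mini-batching reduces variance at the usual rate. The optimal exponent of $\Ls$ is $\frac14+\frac{3}{4(q+1)}$, where $q\in[2,\infty]$ is the uniform convexity index of the space. Every value in $[\frac14,\frac12]$ occurs, and the separable rate degrades from $1/m$ to $m^{-2/3}$. If each loss is convex, a different algorithm restores both $\sqrt{\Ls/m}$ and $1/m$, up to logarithms.
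\end{abstract}

\section{Introduction}

Our problem is to minimize
\[
L(w)=\E_z[\ell(w,z)]
\]
over a ball $\W$ of a Banach space $X$, where the losses $\ell(\cdot,z)$ are non-negative and smooth. A mini-batch method runs for $n$ rounds and averages the gradients of $b$ fresh samples in each, so it uses $m=bn$ samples in all.

Cotter, Shamir, Srebro and Sridharan \cite{CSSS} showed that such methods benefit from a small optimal loss $\Ls$. Their accelerated method has error
\[
\tilde O\Big(\frac1{n^2}+\frac1{\sqrt b\,n}+\sqrt{\frac{\Ls}{m}}\Big)
\]
in any norm that admits a strongly convex regularizer. Woodworth and Srebro \cite{WS} improved the middle term to $1/m$ in the Euclidean case and proved the result optimal. Ilandarideva et al.\ \cite{IJLL} obtained the same rate in other norms, again with a strongly convex regularizer. So under that hypothesis the rate is settled.

Two features of the appendix of \cite{CSSS} suggest asking whether the hypothesis is needed. First, the regularizer has two separate jobs there. It defines the update, and it is used in Lemma B.2 to show that a mini-batch divides the variance by $b$. Some spaces have this variance property and no uniformly convex regularizer at all. Second, although each loss is assumed convex, the proofs use only the convexity of $L$.

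We show that, given the variance property, either the regularizer or the unused convexity assumption yields $\sqrt{\Ls/m}$. Without both, this rate fails by an amount that we compute. Our contributions are:
\begin{itemize}
\item A lower bound in every infinite-dimensional space, for non-negative smooth losses with a convex mean. Its leading term is $(\Ls)^{\theta}/\sqrt m$, where $\theta\in[\frac14,\frac12]$ depends only on the space.
\item An algorithm that matches all exponents of this bound whenever the variance property holds.
\item An algorithm for convex losses that attains the Euclidean sample complexity, up to logarithms, in all these spaces.
\item Examples that realize every $\theta\in[\frac14,\frac12]$.
\end{itemize}

Our lower bound builds on the chain of Nemirovski \cite{Nem}, the local smoothing of Guzm\'an and Nemirovski \cite{GN}, and hidden random directions as in Diakonikolas and Guzm\'an \cite{DG}. Those works treat exact oracles, mainly in $\ell_p$ and Schatten norms. Placing noise at the current link of a chain is an idea of Arjevani et al.\ \cite{Arj}. Their noise is rare and large, and gives smoothness in mean square. Here every loss must be smooth and non-negative while the mean stays convex, which calls for a different construction.

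\section{Preliminaries}

Let $\W$ be the unit ball of $X$. Each loss is non-negative on $X$ and satisfies $\norm{\nabla\ell(w,z)-\nabla\ell(w',z)}_*\le\norm{w-w'}$. We assume that $L$ is convex and that $\inf_\W L\le\Ls$ for a known $\Ls\in[0,1]$. For smoothness $H$ and radius $D$, replace $\Ls$ by $\Ls/(HD^2)$ and multiply all errors by $HD^2$. The letters $c,C$ denote positive absolute constants.

Every non-negative $1$-smooth function $f$ on $X$, convex or not, is self-bounding (cf.\ \cite{SST10}):
\begin{equation}\label{eq:self}
\norm{\nabla f(w)}_*^2\le 2f(w),\qquad\text{and hence}\qquad f(w')\le 2f(w)+\norm{w-w'}^2 .
\end{equation}

In each round a method, possibly randomized, chooses two points of $\W$. It receives the average gradient of one fresh mini-batch at both points, as in \cite{IJLL}. After $n$ rounds it outputs $\hat w\in\W$. Let $\epsilon_{\rm mean}$ be the minimax value of $\E L(\hat w)-\inf_\W L$. Let $\epsilon_{\rm cvx}$ be the same quantity when every loss is also convex.

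The \emph{variance property} with constant $K$ states that i.i.d.\ vectors in $X^*$ satisfy
\begin{equation}\label{eq:var}
\E\Big\lVert\frac1p\sum_{i=1}^p\xi_i-\E\xi_1\Big\rVert_*^2\le\frac{K^2}{p}\,\E\norm{\xi_1}_*^2\qquad\text{for all }p\ge1.
\end{equation}
By symmetrization, it holds whenever $X^*$ has Rademacher type $2$.

A \emph{$(q,M)$-regularizer}, for $q\ge2$ and $M\ge1$, is a convex $R:\W\to[0,1]$ with
\[
\gap(u,v):=R(u)+R(v)-2R\big(\tfrac{u+v}2\big)\ge(\norm{u-v}/M)^q .
\]
Strong convexity is the case $q=2$. We regard $R=0$ as an $(\infty,2)$-regularizer, available in every space. Comparing $\norm{u-v}$ with $MP^{-1/q}$ gives, in all cases,
\begin{equation}\label{eq:reg}
\norm{u-v}^2\le M^2P^{1-2/q}\big(1/P+\gap(u,v)\big)\qquad\text{for every }P\ge1 .
\end{equation}

Let $S_t=\sup\E\norm{\sum_{i\le t}\sigma_ig_i}_*$. Here the $\sigma_i$ are independent uniform signs, and the supremum is over functions $g_i$ of $\sigma_1,\dots,\sigma_{i-1}$ with values in the dual unit ball. The \emph{index} $q(X)\in[2,\infty]$ is defined by
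\[
1-1/q(X)=\limsup_{t\to\infty}\ \log S_t/\log t .
\]
By Pisier's theorem \cite{Pis} (see \cite{SST11} for this form), a $(q,M)$-regularizer exists, for some $M$, for every $q>q(X)$ and for no $q<q(X)$.

\section{Lower Bounds and Convergence Guarantees}

Put
\[
\theta(q)=\frac14+\frac3{4(q+1)},\qquad J=\log_2n+2 .
\]
Our main result is the following lower bound.

\begin{theorem}\label{thm:lower}
Let $X$ be infinite-dimensional and $q=q(X)$. For all $n,b\ge1$ and $\Ls\in[0,1]$,
\[
\epsilon_{\rm mean}\ \ge\ \frac{c}{\log^{10}(2m)}\left(\frac1{n^{1+2/q}}+\frac1{m^{\frac23(1+1/q)}}+\frac{(\Ls)^{\theta(q)}}{\sqrt m}\right).
\]
This holds even if the method sees the $b$ gradients separately. The bound with only the first term also holds for $\epsilon_{\rm cvx}$.
\end{theorem}

\begin{theorem}\label{thm:mean}
Suppose $X$ satisfies \eqref{eq:var} and has a $(q,M)$-regularizer. With $\bar m=m/(K^2J^3)$, Algorithm~\ref{alg:mean} gives
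\[
\epsilon_{\rm mean}\ \le\ CM^2\left(\Big(\frac Jn\Big)^{1+2/q}+\frac1{\bar m^{\frac23(1+1/q)}}+\frac{(\Ls)^{\theta(q)}}{\sqrt{\bar m}}\right).
\]
\end{theorem}

Since $q$ may be taken arbitrarily close to $q(X)$, no exponent in Theorem~\ref{thm:lower} can be improved in a space satisfying \eqref{eq:var}. If a regularizer exists at $q=q(X)$, the two bounds differ only by logarithms. The losses behind Theorem~\ref{thm:lower} are not individually convex, and the next theorem shows that this cannot be avoided.

\begin{theorem}\label{thm:cvx}
Under the hypotheses of Theorem~\ref{thm:mean}, Algorithm~\ref{alg:cvx} gives
\[
\epsilon_{\rm cvx}\ \le\ C\left(M^2\Big(\frac Jn\Big)^{1+2/q}+\frac{K^2J^3}{m}+\sqrt{\frac{K^2J\Ls}{m}}\right).
\]
\end{theorem}

Both algorithms estimate gradients along an adaptively chosen sequence $x_0,\dots,x_N$ with a \emph{tree estimator}, of the kind used in \cite{ZXG,AFKT}. For $i\ge1$, let $s_i=2^{\nu(i)}$ be the largest power of two dividing $i$, and call $i'=i-s_i$ the parent of $i$. Set
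\begin{align*}
G_0&=\text{the average of $\nabla\ell(x_0,z)$ over $N$ fresh mini-batches},\\
G_i&=G_{i'}+\text{the average of $\nabla\ell(x_i,z)-\nabla\ell(x_{i'},z)$ over $s_i$ fresh mini-batches}.
\end{align*}
For $N\le n$ this takes at most $NJ$ rounds. We need a tree because \eqref{eq:var} does not control long martingale sums.

\begin{algorithm}[t]
\caption{Nested acceleration (convex mean)}\label{alg:mean}
\begin{algorithmic}
\STATE Parameters: $T,N,\lambda$. Write $a_i=2i-1$ and $\beta_i=a_i/i^2$.
\STATE $y_0=0$, \ $\Psi_0=\lambda R$
\FOR{$t=1$ to $T$}
\STATE $v_0=\bar v_0=p_0=\argmin_\W\Psi_{t-1}$; start a new tree estimator at $x_0=(1-\beta_t)y_{t-1}+\beta_tv_0$
\FOR{$i=1$ to $N$}
\STATE $p_i=(1-\beta_i)\bar v_{i-1}+\beta_iv_{i-1}$, \ $x_i=(1-\beta_t)y_{t-1}+\beta_tp_i$, \ $g_i=a_ta_iG_i/N^2$
\STATE $v_i=\argmin_{v\in\W}\{\frac{N+i}{2N}\Psi_{t-1}(v)+\ip{g_1+\dots+g_i}{v}\}$, \ $\bar v_i=(1-\beta_i)\bar v_{i-1}+\beta_iv_i$
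\ENDFOR
\STATE $y_t=(1-\beta_t)y_{t-1}+\beta_t\bar v_N$, \ $\Psi_t=\Psi_{t-1}+\ip{g_1+\dots+g_N}{\cdot}$
\ENDFOR
\STATE Return $y_T$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{Acceleration with dyadic anchors (convex losses)}\label{alg:cvx}
\begin{algorithmic}
\STATE $y=0$
\FOR{$j=1,2,\dots$ as long as $2^{j+1}J\le n$}
\STATE $N=2^j$, \ $a=30j/N$, \ $\lambda=a^2M^2N^{1-2/q}/j$, \ $v_0=\argmin_\W R$
\STATE Start a new tree estimator at $x_0=y_0=y$
\FOR{$i=1$ to $N$}
\STATE $B_i=j+ai+\nu(i)$, \ $x_i=\big[(j+a(i-1))y_{i-1}+\sum_{l=1}^{\nu(i)}y_{i-2^l}+av_{i-1}\big]/B_i$
\STATE $v_i=\argmin_{v\in\W}\{\lambda R(v)+a\ip{G_1+\dots+G_i}{v}\}$, \ $y_i=x_i+a(v_i-v_{i-1})/B_i$
\ENDFOR
\STATE $y=y_N$
\ENDFOR
\STATE Return $y$
\end{algorithmic}
\end{algorithm}

We outline the arguments here, ignoring logarithms. The Appendix has the full proofs.

\begin{proof}[\bf Proof sketch for Theorem~\ref{thm:lower}]
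Nearly extremal martingales in $X^*$ give a chain of $T$ links with margin $\gamma\approx T^{-1/q}$ and spacing $\delta\approx\gamma/T$. Each link is a binary tree of logarithmic depth with a secret leaf, and a query can test only one leaf. The tree is arranged so that few of its nodes matter at any point. We can therefore put independent noise on all of its nodes without losing smoothness.

The noise oscillates, so its gradient has size $\delta$ while its value has size only $\delta^2$. Thus the losses are non-negative when $\delta^2\lesssim\Ls+\epsilon$. The signal has size $\epsilon/\gamma$, so finding all secret leaves takes $T(\delta\gamma/\epsilon)^2$ samples. Taking $T$ as small as non-negativity allows gives the bound.
\end{proof}

\begin{proof}[\bf Proof sketch for Theorems~\ref{thm:mean} and \ref{thm:cvx}]
The outer loop of Algorithm~\ref{alg:mean} is a contracting proximal method \cite{DN}. A typical epoch stays within distance $T^{-1-1/q}$ of its first query point, which for $q=2$ is the radius familiar from ball acceleration \cite{Ball}. Smoothness bounds the noise of gradient differences inside this ball, and \eqref{eq:self} bounds the noise at its center. The statistical error is then $\sqrt{T/m}\,(T^{-1-1/q}+T\Ls)$ for $T\lesssim m^{1/3}$, and we optimize $T$.

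Algorithm~\ref{alg:cvx} applies the negative momentum of \cite{Kat} at every dyadic scale. This gains a Bregman divergence of $L$ on each edge of the tree. For convex losses, that divergence pays for the variance on the edge.
\end{proof}

\section{Optimizing with Mini-Batches}

Suppose \eqref{eq:var} holds and a regularizer exists at $q=q(X)$, and ignore logarithms. The last two terms of Theorem~\ref{thm:cvx} are then optimal too. Indeed, they are necessary in Euclidean space \cite[Theorem 4]{WS}, and $X$ has nearly Euclidean quotients of every finite dimension by Dvoretzky's theorem.

In both loss classes the minimax error is a function of $n$ plus a function of $m$, so no mixed term such as $1/(\sqrt b\,n)$ arises. Reaching error $\epsilon$ takes $\epsilon^{-q/(q+2)}+m(\epsilon)/b$ rounds, where $m(\epsilon)$ is the sample complexity. The extreme cases are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.4}
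\begin{tabular}{|l|c|c|c|}\hline
Setting & Rounds as $b\to\infty$ & $m(\epsilon)$ & Largest useful $b$ if $\Ls=0$\\\hline\hline
$q=2$, either class & $\epsilon^{-1/2}$ & $\epsilon^{-1}+\Ls\epsilon^{-2}$ & $\epsilon^{-1/2}$\\\hline
$q=\infty$, convex losses & $\epsilon^{-1}$ & $\epsilon^{-1}+\Ls\epsilon^{-2}$ & $1$\\\hline
$q=\infty$, convex mean & $\epsilon^{-1}$ & $\epsilon^{-3/2}+\sqrt{\Ls}\,\epsilon^{-2}$ & $\epsilon^{-1/2}$\\\hline
\end{tabular}
\end{center}
At $\Ls=1$ all three sample complexities equal $\epsilon^{-2}$. They differ only in the small-loss regime studied in \cite{CSSS}.

\section{Examples}

The next statement applies standard interpolation facts \cite{BL} to a space of James; see \cite{PX} for related spaces.

\begin{proposition}
For every $q\in[2,\infty]$, some infinite-dimensional space satisfies \eqref{eq:var}, has index $q$, and has a $(q,2)$-regularizer.
\end{proposition}

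\begin{proof}
There is a non-reflexive space $Y$ of type $2$ \cite{J78}. Non-reflexivity gives $y_i$ and $x_j$ in the unit balls of $Y$ and $Y^*$ with $x_j(y_i)=\frac12\mathbf 1[j\le i]$ \cite{J64}. Put $y_0=0$, and $d_I=y_r-y_l$ for an integer interval $I=(l,r]$. Then $\norm{d_I}\le2$ and $x_j(d_I)=\frac12\mathbf 1[j\in I]$.

Let $X_t$ be the dual of the complexified span of $y_1,\dots,y_{2^t}$. Let $H_t$ be the same vector space with the Hilbert norm $(\sum_I|x(d_I)|^2)^{1/2}$, summed over dyadic $I\subseteq(0,2^t]$. Let $X$ be the $\ell_2$-sum over $t$ of the complex interpolation spaces $[X_t,H_t]_{2/q}$, viewed as a real space.

In finite dimensions, interpolation commutes with duals and $\ell_2$-sums and preserves type $2$ bounds. So $X^*$ has type $2$. The map $(u,v)\mapsto(u+v,u-v)$ has norm at most $2$ on $\ell_\infty^2$ of any space, and norm $\sqrt2$ on $\ell_2^2$ of a Hilbert space. For finite $q$, interpolating gives
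\[
\norm{u+v}^q+\norm{u-v}^q\le2^{q-1}(\norm u^q+\norm v^q).
\]
Hence $\norm\cdot^q$ is a $(q,2)$-regularizer.

Finally, descend the dyadic tree by random signs. At an interval with halves $I_+,I_-$, use the functional $c(d_{I_+}-d_{I_-})$. If the walk ends at $j$, the signed sum has value $ct/2$ at $x_j$, and $\norm{x_j}\le Ct^{1/q}$. So $S_t$ is at least of order $t^{1-1/q}$, and $q(X)=q$.
\end{proof}

\section{Summary}

Variance reduction alone guarantees a leading term of $(\Ls)^{1/4}/\sqrt m$, and in some spaces nothing better is possible. Uniform convexity raises the exponent continuously to the value $1/2$ of \cite{CSSS}. Convexity of each loss raises it to $1/2$ regardless of $q$.

We have not optimized the logarithms. Our algorithms evaluate each mini-batch at two points, and we do not know whether one point suffices when $q>2$. It is also open whether observing loss values, in addition to gradients, allows one to beat Theorem~\ref{thm:lower}.

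\appendix
\section{Complete Proofs}

\subsection{The Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix a method and an integer $1\le T\le n+1$. Set
\[
k=\lceil3\log_2m\rceil+12,\quad
\gamma=\frac{(kT)^{-1/q}}{32},\quad
\delta=\frac{\gamma}{2kT},\quad
\mu=\frac{\delta}{32k},\quad
A=\sqrt{3kb\lfloor n/T\rfloor}.
\]
We will show that
\begin{equation}\label{eq:goal}
\text{if }\ \delta^2\le\Ls\ \text{ or }\ 24kA\le T,\qquad\text{then}\qquad
\epsilon_{\rm mean}\ge\frac{c\,T^{-1-2/q}}{k^7(1+A)} .
\end{equation}

\paragraph{Step 1: random functionals.}
Let $V$ be the disjoint union of blocks $V_1,\dots,V_T$. Each block is a copy of the non-empty binary strings of length at most $k$, ordered as a tree. A node $v\in V_j$ of length $|v|$ has depth $t(v)=(j-1)k+|v|$ and a sibling $v'$. Choose independent uniform leaves $\pi_j\in V_j$, and write $v\in\pi_j$ if $v$ is a prefix of $\pi_j$. These $kT$ nodes form the \emph{true path}. The \emph{predecessors} of $v\in V_j$ are its proper prefixes and the true nodes of earlier blocks.

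Take the random sequence of Lemma~\ref{lem:hidden}, with length $kT$ and a small $\zeta$. In order of depth, give each node $v$ a functional $Z_v$. Draw it independently from the conditional law of term $t(v)$ of the sequence, given that the earlier terms are the functionals of its predecessors. Draw $\ws$ from the conditional law of $w^\circ$ given the functionals on the true path.

Put $u_v(w)=\ip{Z_v}{w}$. Then $\norm{u(w)}_\infty\le2\norm w$, and $u_v(\ws)\ge\gamma$ on the true path. Let $\mathcal G_j$ consist of the functionals of blocks $1,\dots,j$ and the leaves $\pi_1,\dots,\pi_{j-1}$. The leaf $\pi_j$ is independent of $\mathcal G_j$. Lemma~\ref{lem:hidden} gives
\begin{equation}\label{eq:hide}
\E\,u_v(w)^2\le\zeta
\end{equation}
in two situations:
\begin{itemize}
\item $w=\ws$, for any fixed true path and any $v$ off that path;
\item $v$ lies in a block after $j$, and $w\in\W$ is a function of $\mathcal G_j$, $\pi_j$ and independent randomness.
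\end{itemize}
In both, $Z_v$ is independent of $w$ given the path and the functionals of the predecessors of $v$.

Call the instance \emph{valid} if $|u_v(\ws)|\le\mu$ for all $v$ off the true path. For small $\zeta$, this has probability at least $7/8$.

\paragraph{Step 2: the expected loss.}
For $u\in\R^V$, let $M_v(u)$ be the maximum of $|u_x|$ over the subtree of $v$ within its block, including $v$. Define
\[
h_v(u)=\gamma-t(v)\delta-u_v+\big(2(k-|v|)+1\big)M_{v'}(u),\qquad H_j=\max_{v\in\pi_j}h_v .
\]
These functions are convex and $2k$-Lipschitz in $\ell_\infty$.

Suppose $M_a(u)\le M_{a'}(u)$ for a node $a$. Then every proper descendant $v$ of $a$ in its block satisfies
\begin{equation}\label{eq:dom}
h_a(u)\ \ge\ \gamma-t(a)\delta+2(k-|a|)M_a(u)\ \ge\ h_v(u)+\delta ,
\end{equation}
since $|u_a|$, $|u_v|$ and $M_{v'}(u)$ are all at most $M_a(u)$. The first inequality also holds when $a$ is a leaf.

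Say that $u$ \emph{selects} $v$ if $M_a(u)>M_{a'}(u)$ for every non-empty prefix $a$ of $v$. At most one node of each depth is selected. By \eqref{eq:dom},
\begin{equation}\label{eq:miss}
u\text{ does not select }\pi_j\quad\Longrightarrow\quad H_j(u)\ge\gamma-jk\delta\ge\gamma/2 .
\end{equation}

Let $\Sm$ be the smoothing of Lemma~\ref{lem:smooth}. For $0\le j\le T$ and $v\in V_j$, put
\[
F_j=\Sm\max\{0,H_1,\dots,H_j\},\qquad
F_v=\Sm\max\Big\{0,H_1,\dots,H_{j-1},\max_{a\text{ prefix of }v}h_a\Big\}.
\]
Let $\phi_v=F_v-F_{\mathrm{parent}(v)}$, where $F_{\mathrm{parent}(v)}$ means $F_{j-1}$ if $|v|=1$. Then
\begin{equation}\label{eq:tele}
F_j=F_{j-1}+\sum_{v\in\pi_j}\phi_v ,
\end{equation}
and every $\phi_v$ with $v\in V_j$ is determined by $\mathcal G_j$.

If $|v|>1$ and $u$ does not select the parent of $v$, then $\phi_v$ vanishes near $u$, by \eqref{eq:dom} and Lemma~\ref{lem:smooth}(c). So near any point, all but at most $2k$ of the $\phi_v$ in a block vanish.

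The function $F=F_T$ is convex and non-negative. On a valid instance, $h_v(u(\ws))\le-\delta+2k\mu<0$ along the true path, so $F(u(\ws))=0$.

\paragraph{Step 3: the individual losses.}
Fix a $C^2$ function $\chi:\R\to[0,1]$ equal to $0$ on $(-\infty,\frac14]$ and to $1$ on $[\frac12,\infty)$. Define
\[
\hat H_j=\max\big\{\gamma/4,\ h_v:v\in V_{j+1}\cup\dots\cup V_T\big\},\qquad
\chi_j=\chi\big((\Sm H_j-\Sm\hat H_j)/\delta\big).
\]
Let $\omega(s)=(\cos s,\sin s,\cos2s,\sin2s)$, and $\psi_\xi(s)=\int_0^s\ip{\xi}{\omega(r)}\,dr$ for $\xi\in\R^4$. If $\norm\xi_\infty\le k$, then $\psi_\xi$, $\psi_\xi'$ and $\psi_\xi''$ are bounded by $6k$.

A sample is $z=(\xi_v)_{v\in V}$. Its coordinates are independent standard Gaussians, each reset to $0$ if it exceeds $k$ in absolute value. With all functions evaluated at $u(w)$, the loss is
\[
\ell(w,z)=\Ls+\kappa\Big(F+A\sum_{j=1}^T\chi_jN_j\Big),\qquad
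N_j=\delta\sum_{v\in V_j}\psi_{\xi_v}(\phi_v/\delta),\qquad
\kappa=\frac{\delta}{C_1(1+A)k^5}.
\]
Each $N_j$ is linear in $z$, so $L=\Ls+\kappa F$ is convex. On a valid instance its minimum over $\W$ is $\Ls$.

Fix $u$. If $u$ lies in the closed support of no $\chi_j$, the noise vanishes near $u$. Otherwise let $j$ be the least index whose support contains $u$. Lemma~\ref{lem:smooth}(a) gives $H_j(u)\ge\hat H_j(u)+3\delta/16$. Hence $F(u)\ge\gamma/4$, and by part (c) every $\phi_v$ in a later block vanishes near $u$. So near $u$ the noise has at most $2k$ terms $\delta\chi_j\psi_{\xi_v}(\phi_v/\delta)$.

\emph{Smoothness.} As functions of $w$, the arguments of $\chi$ and $\psi_{\xi_v}$ are $(8k/\delta)$-Lipschitz and $(Ck^3/\delta^2)$-smooth, by Lemma~\ref{lem:smooth}. The chain and product rules show that each noise term is $(Ck^4/\delta)$-smooth. Therefore the bracket in $\ell$ is $(C(1+A)k^5/\delta)$-smooth near every point, and hence on $X$. A large absolute constant $C_1\ge1$ makes every loss $1$-smooth.

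\emph{Non-negativity.} The noise contributes at most $12k^2\kappa A\delta$ in absolute value, and only where $F\ge\gamma/4$. This amount is always at most $\delta^2$. If $24kA\le T$, it is also at most $\kappa\gamma/4$. So either hypothesis of \eqref{eq:goal} gives $\ell\ge0$.

\paragraph{Step 4: an ideal run.}
Treat the output as a query in round $n+1$. Divide the $n+1$ rounds into at most $T$ consecutive phases of at most $\lfloor n/T\rfloor+1$ rounds each. The \emph{ideal run} uses untruncated Gaussians, and answers phase $j$ with gradients of
\[
\ell^{(j)}=\Ls+\kappa\Big(F_j+A\sum_{i<j}\chi_i^{(j)}N_i+AN_j\Big).
\]
Here $\chi_i^{(j)}$ is $\chi_i$ with all blocks after $j$ removed from $\hat H_i$. Apart from the sample, $\ell^{(j)}$ depends only on $\mathcal G_j$ and $\pi_j$. It depends on $\pi_j$ only through the sum in \eqref{eq:tele}.

Call a query $w$ of phase $j$ \emph{good} if $u(w)$ does not select $\pi_j$, and $|u_v(w)|\le\mu$ in all blocks after $j$. At a good query, every later node has $h_v\le\gamma-(jk+1)\delta+\delta/16$. Together with \eqref{eq:miss} and $\gamma/4\ge\delta$, this gives $H_j\ge\hat H_j+15\delta/16$. By Lemma~\ref{lem:smooth}, the following hold near the query:
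\begin{itemize}
\item $F=F_j$ and $\chi_j=1$;
\item $N_i=0$ for $i>j$;
\item $\chi_i=\chi_i^{(j)}$ for $i<j$, because the terms kept in $\hat H_i$ have maximum at least $H_j$.
\end{itemize}
So $\nabla\ell=\nabla\ell^{(j)}$ at a good query, for the same sample.

The probability that some Gaussian is truncated is at most $8m|V|e^{-k^2/2}\le1/8$. By \eqref{eq:hide}, for small $\zeta$, all ideal queries meet the second condition of goodness with probability at least $7/8$. It remains to bound the probability of selecting $\pi_j$.

\paragraph{Step 5: the noise hides the leaf.}
Consider phase $j$ of the ideal run. Condition on $\mathcal G_j$, the method's randomness, all earlier samples, and all sample coordinates outside $V_j$. The leaf $\pi_j$ is still uniform. Up to known terms, the gradient of one sample at $w$ is
\begin{equation}\label{eq:obs}
\kappa\sum_{v\in V_j}\Big(\mathbf 1[v\in\pi_j]+A\ip{\xi_v}{\omega(\phi_v(w)/\delta)}\Big)\nabla\phi_v(w).
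\end{equation}
The \emph{null oracle} omits the indicator, and so does not depend on $\pi_j$.

Assume $A>0$. For the two queries of a round and a node $v\in\pi_j$, let $\omega,\tilde\omega$ be the two vectors $\omega(\cdot)$ in \eqref{eq:obs}. Both have squared norm $2$. Also $\ip{\omega}{\tilde\omega}=\cos r+\cos2r\ge-9/8$ for some $r$. The vector
\[
c_v=\frac{\omega+\tilde\omega}{2+\ip{\omega}{\tilde\omega}}
\]
therefore has inner product $1$ with both, and $\norm{c_v}_2^2\le3$. So the true answers are exactly the null answers computed from $\xi_v+c_v/A$, for $v\in\pi_j$.

For fixed $\pi_j$, this shift is determined by earlier rounds and has squared norm at most $3k/A^2$ per sample. The queries of the phase depend on at most $b\lfloor n/T\rfloor$ of its samples. A Gaussian shift $d$ has a likelihood ratio with second moment $e^{\norm d_2^2}$. Conditioning successively, the likelihood ratio of the true run to the null run has second moment at most $e$. If $A=0$, the phase has only one round, and its queries are the same in both runs.

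Each query selects at most one leaf of $V_j$. So the null run selects $\pi_j$ with probability at most $2(n+1)2^{-k}$. Apply Cauchy--Schwarz and sum over the at most $2m$ phases. The probability that some phase $j$ selects $\pi_j$ is at most $2m\sqrt{4em2^{-k}}\le1/8$.

Thus, with probability at least $1/2$, the instance is valid, all queries are good, and the real and ideal runs coincide. In that event \eqref{eq:miss} gives $F(u(\hat w))\ge\gamma/4$. So some valid instance has expected error at least $\kappa\gamma/8$, which proves \eqref{eq:goal}.

\paragraph{Step 6: choosing $T$.}
\begin{itemize}
\item Take $T=n+1$. Then $A=0$, the losses are convex, and the error is at least $ck^{-7}n^{-1-2/q}$.
\item Take $T=\lceil12km^{1/3}\rceil$. Then $24kA\le T$. If $T\le n$, \eqref{eq:goal} gives $ck^{-7}T^{-2-2/q}\ge c'k^{-10}m^{-\frac23(1+1/q)}$.
\item For $\Ls>0$, take $T=\lceil(\Ls)^{-1/(2+2/q)}\rceil$. Then $\delta^2\le T^{-2-2/q}\le\Ls$. If $T\le n$, then $1+A\le3\sqrt{km/T}$, and \eqref{eq:goal} gives $ck^{-8}T^{-1/2-2/q}/\sqrt m\ge c'k^{-8}(\Ls)^{\theta(q)}/\sqrt m$.
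\end{itemize}
If $T>n$ in either of the last two cases, the stated bound already follows from the first case.
\end{proof}

\subsection{Losses with a Convex Mean}

We write minimizers as if they exist. Otherwise one uses approximate minimizers, which add an arbitrarily small error. If $u$ minimizes $\Theta=\lambda'R+\text{(affine)}$ over $\W$, comparison with the midpoint gives
\begin{equation}\label{eq:growth}
\Theta(v)\ge\Theta(u)+\lambda'\gap(u,v).
\end{equation}
For the tree estimator, let $e_i=G_i-\nabla L(x_i)$, and let $\zeta_i$ be the sampling error of the average taken at index $i$. Each $\zeta_i$ has conditional mean zero. The error $e_l$ is the sum of $\zeta_0$ and those $\zeta_i$ with $i\le l<i+s_i$. This sum has at most $J$ terms.

\begin{proof}[Proof of Theorem~\ref{thm:mean}]
Let $\ws$ minimize $L$ over $\W$, and put $\Gamma_t=t^2(L(y_t)-L(\ws))$. Within epoch $t$, write
\[
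d_i=\norm{v_i-v_{i-1}},\qquad \rho_i=\norm{v_i-v_0},\qquad r_t^2=\frac1N\sum_{i=1}^N\rho_i^2 .
\]

\paragraph{One epoch.}
The function $f(v)=t^2L((1-\beta_t)y_{t-1}+\beta_tv)$ is convex and $4$-smooth. Also $\bar v_i-p_i=\beta_i(v_i-v_{i-1})$. Hence
\begin{align*}
i^2f(\bar v_i)&\le(i-1)^2f(\bar v_{i-1})+a_i\big(f(p_i)+\ip{\nabla f(p_i)}{v_i-p_i}\big)+8d_i^2\\
&\le(i-1)^2f(\bar v_{i-1})+a_i\big(f(\ws)+a_t\ip{\nabla L(x_i)}{v_i-\ws}\big)+8d_i^2 .
\end{align*}
Sum over $i$ and use $f(\ws)\le(t-1)^2L(y_{t-1})+a_tL(\ws)$. This gives
\begin{equation}\label{eq:epoch}
\Gamma_t\le\Gamma_{t-1}+\sum_i\ip{g_i}{v_i-\ws}+\frac8{N^2}\sum_id_i^2+\mathcal E_t,\qquad
\mathcal E_t=a_t\sum_i\frac{a_i}{N^2}\ip{e_i}{\ws-v_i}.
\end{equation}

\paragraph{The linear terms.}
Let $\Theta_i=\frac{N+i}{2N}(\Psi_{t-1}-\min\Psi_{t-1})+\ip{g_1+\dots+g_i}{\cdot}$. Two applications of \eqref{eq:growth} give
\[
\min\Theta_i\ge\min\Theta_{i-1}+\ip{g_i}{v_i}+\frac\lambda2\Big(\gap(v_i,v_{i-1})+\frac{\gap(v_i,v_0)}N\Big).
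\]
We have $\min\Theta_0=0$ and $\min\Theta_N=\min\Psi_t-\min\Psi_{t-1}$. Summing over all steps of the first $t$ epochs, and using $0\le R\le1$,
\begin{equation}\label{eq:lin}
\sum\ip{g_i}{v_i-\ws}\le\lambda-\frac\lambda2\sum\Big(\gap(v_i,v_{i-1})+\frac{\gap(v_i,v_0)}N\Big).
\end{equation}

\paragraph{Distances in the tree.}
We claim that
\begin{equation}\label{eq:dist}
\sum_{i=1}^Ni\,\norm{p_i-p_{i'}}^2\le CJNr_t^2 .
\end{equation}
We have $\bar v_i-\bar v_{i'}=i^{-2}\sum_{l=i'+1}^ia_l(v_l-\bar v_{i'})$ and $\norm{p_i-\bar v_i}\le2(\rho_i+\rho_{i-1})/i$. If $i'>0$, then $i'\ge i/2$, and Cauchy--Schwarz gives $\norm{\bar v_{i'}-v_0}\le3r_t\sqrt{N/i}$. So, with $\rho_{-1}=0$,
\[
\norm{p_i-p_{i'}}\le\frac8i\sum_{l=i'-1}^i\rho_l+\frac{6s_ir_t\sqrt N}{i^{3/2}},
\qquad
i\,\norm{p_i-p_{i'}}^2\le C\sum_{l=i'-1}^i\rho_l^2+CNr_t^2\,\frac{s_i^2}{i^2}.
\]
The indices with a given value $s$ of $s_i$ are the odd multiples of $s$, so they contribute at most $CNr_t^2$. There are at most $J$ such values, which proves \eqref{eq:dist}.

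\paragraph{The noise.}
By \eqref{eq:var}, \eqref{eq:self} and smoothness,
\[
\E\norm{\zeta_0}_*^2\le\frac{2K^2\,\E L(x_0)}{Nb},\qquad
\E\norm{\zeta_i}_*^2\le\frac{K^2\beta_t^2\,\E\norm{p_i-p_{i'}}^2}{s_ib}.
\]
Moreover $L(x_0)\le2L(y_t)+2\beta_t^2r_t^2$ by \eqref{eq:self}. Each $\zeta_i$ with $i\ge1$ enters at most $s_i$ errors $e_l$, all with $a_l\le4i$. With \eqref{eq:dist}, this gives
\[
\E\sum_i\frac{a_i}{N^2}\norm{e_i}_*^2
\le J\,\E\Big[\norm{\zeta_0}_*^2+\sum_i\frac{4is_i}{N^2}\norm{\zeta_i}_*^2\Big]
\le\frac{CJ^2K^2}{Nb}\,\E\big[L(y_t)+\beta_t^2r_t^2\big].
\]
The point $v_0$ is fixed at the start of the epoch, so $\E\ip{e_i}{\ws-v_0}=0$. We may therefore replace $\ws$ by $v_0$ in $\E\mathcal E_t$. Now use Cauchy--Schwarz with $\sum_ia_i\rho_i^2/N^2\le2r_t^2$, $a_t\le2t$ and $a_t\beta_t\le4$. For an absolute constant $C_0$,
\begin{equation}\label{eq:noise}
\E\mathcal E_t\le\tau\,\E\big[t^2L(y_t)+r_t^2\big],\qquad \tau=\frac{C_0JK}{\sqrt{Nb}}.
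\end{equation}

\paragraph{Parameters.}
Set $\lambda=16M^2(TN)^{1-2/q}/N^2+2\tau M^2T^{1-2/q}$. Sum \eqref{eq:epoch}, and insert \eqref{eq:lin} and \eqref{eq:noise}. Apply \eqref{eq:reg} to each $d_i^2$ with $P=TN$, and to each $\rho_i^2$ with $P=T$. The gap terms are absorbed, leaving
\[
\E\Gamma_t\le2\lambda+\tau\sum_{s\le t}\big(\E\Gamma_s+T^2\Ls\big)\qquad(t\le T).
\]
If $\tau T\le1/2$, then $\max_t\E\Gamma_t\le4\lambda+2\tau T^3\Ls$. Therefore
\begin{equation}\label{eq:final}
\E L(y_T)-L(\ws)\le64M^2(TN)^{-1-2/q}+8\tau M^2T^{-1-2/q}+2\tau T\Ls .
\end{equation}
Choose
\[
T=\Big\lfloor\min\Big\{\frac nJ,\ \Big(\frac{\bar m}{8C_0^2}\Big)^{1/3},\ (\Ls)^{-1/(2+2/q)}\Big\}\Big\rfloor,\qquad N=\Big\lfloor\frac n{JT}\Big\rfloor .
\]
If $T=0$, the claimed bound is at least a constant, and the output $0$ has error at most $2$ by \eqref{eq:self}.

Otherwise the algorithm uses at most $n$ rounds, and $TN\ge n/(2J)$. Hence $\tau\le C_0\sqrt{2T/\bar m}\le1/(2T)$. Also $T\Ls\le T^{-1-2/q}$. So the last two terms of \eqref{eq:final} are at most $10\tau M^2T^{-1-2/q}$. The three possible values of $T$ bound this by the three terms of the theorem, in order.
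\end{proof}

\subsection{Convex Losses}

\begin{proof}[Proof of Theorem~\ref{thm:cvx}]
Fix stage $j$, and let $d_i=\norm{v_i-v_{i-1}}$. Let $A_{li}$ be the coefficient of $y_l$ in $B_ix_i$. Then
\[
B_iy_i=\sum_lA_{li}y_l+av_i,\qquad B_i=\sum_lA_{li}+a ,
\]
so all iterates lie in $\W$. The total weight $\sum_iA_{li}$ leaving $l$ equals $B_l$ for $0<l<N$, and equals $2j$ for $l=0$. Also $B_i\ge j$, $B_N=32j$ and $A_{i'i}\ge1$.

Write $\Delta(y|x)=L(y)-L(x)-\ip{\nabla L(x)}{y-x}$. Smoothness at $x_i$ and convexity give
\[
B_iL(y_i)\le\sum_lA_{li}\big(L(y_l)-\Delta(y_l|x_i)\big)+aL(\ws)+a\ip{G_i}{v_i-\ws}+2a\norm{e_i}_*+\frac{a^2d_i^2}{2j}.
\]
As in \eqref{eq:lin}, $\sum_ia\ip{G_i}{v_i-\ws}\le\lambda-\lambda\sum_i\gap(v_i,v_{i-1})$. By \eqref{eq:reg} with $P=N$, this is at most $2\lambda-(a^2/j)\sum_id_i^2$.

Put $D_i=\Delta(y_{i'}|x_i)+\frac12\norm{y_{i'}-x_{i'}}^2$. Each $l\ge1$ is the parent of at most $j$ indices, and $\norm{y_l-x_l}\le ad_l/j$. Also $y_0=x_0$. Summing over $i$ therefore gives
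\begin{equation}\label{eq:flow}
32j\big(L(y_N)-L(\ws)\big)+\sum_iD_i\le2j\big(L(y_0)-L(\ws)\big)+2\lambda+2aN\norm{\zeta_0}_*+2a\sum_is_i\norm{\zeta_i}_* .
\end{equation}

We now use the convexity of each loss. Its Bregman divergence from $x_i$ is non-negative and $1$-smooth, so \eqref{eq:self} applies to it. This gives $\E_z\norm{\nabla\ell(y_{i'},z)-\nabla\ell(x_i,z)}_*^2\le2\Delta(y_{i'}|x_i)$. By smoothness and \eqref{eq:var}, $\E\norm{\zeta_i}_*^2\le4K^2\E D_i/(s_ib)$. Hence
\[
2as_i\,\E\norm{\zeta_i}_*\le\E D_i+4a^2K^2s_i/b,\qquad\text{where }\ \sum_is_i\le2jN .
\]

Let $\epsilon_j$ be the expected error after stage $j$. By \eqref{eq:self} and \eqref{eq:var},
\[
2aN\,\E\norm{\zeta_0}_*\le60j\sqrt{\frac{2K^2(\Ls+\epsilon_{j-1})}{Nb}}\le2j\epsilon_{j-1}+Cj\Big(\frac{K^2}{Nb}+\sqrt{\frac{K^2\Ls}{Nb}}\Big).
\]
Substituting in \eqref{eq:flow},
\[
\epsilon_j\le\frac{\epsilon_{j-1}}8+C\Big(\frac{M^2}{N^{1+2/q}}+\frac{j^2K^2}{Nb}+\sqrt{\frac{K^2\Ls}{Nb}}\Big).
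\]
The bracket shrinks by a factor of at most $4$ per stage, and $\epsilon_0\le2$. So the final error is at most a constant times the last bracket. The last stage has $N\ge n/(4J)$, and all stages together use at most $2NJ\le n$ rounds. If no stage runs, then $n<4J$ and the bound is trivial.
\end{proof}

\subsection{Some Technical Lemmas}

The first lemma chooses an extremal scale, in the spirit of \cite{MP}. It controls tails with a value function, in the spirit of \cite{RS}.

\begin{lemma}\label{lem:hidden}
Let $X$ be infinite-dimensional with index $q$. For all $N\ge1$ and $\zeta>0$, there is a finitely supported random sequence $(Z_1,\dots,Z_N,w^\circ)$ with $w^\circ\in\W$ such that, for every $i$,
\[
\norm{Z_i}_*\le2,\qquad \ip{Z_i}{w^\circ}\ge\frac{N^{-1/q}}{32},\qquad
\E\sup_{w\in\W}\E\big[\ip{Z_i}{w}^2\,\big|\,Z_1,\dots,Z_{i-1}\big]\le\zeta .
\]
\end{lemma}

\begin{proof}
Suppose $q=2$. For every $d$, Dvoretzky's theorem gives $f_1,\dots,f_d\in X^*$ with $\norm a_2\le\norm{\sum_la_lf_l}_*\le2\norm a_2$. The image of $\W$ under $w\mapsto(\ip{f_l}{w})_l$ contains the open Euclidean unit ball and lies in the ball of radius $2$. Sample the $Z_i$ from the $f_l$ without replacement. Then a suitable $w^\circ$ exists, and the conditional moments are at most $4/(d-N)$. Take $d$ large.

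Now suppose $q>2$. Put $\alpha_0=1-1/q$ and $B=64N$. Choose $\alpha\in(\frac12,\alpha_0)$ with $B^{\alpha_0-\alpha}\le3/2$. The ratio $S_t/t^\alpha$ is unbounded, so there are arbitrarily large $t$ with
\begin{equation}\label{eq:record}
S_p\le(p/t)^\alpha S_t\quad\text{for all }p\le t .
\end{equation}
In particular $S_t\ge t^\alpha$. For such a $t$, take $g_1,\dots,g_t$ as in the definition of $S_t$, with $\E\norm{\sum_i\sigma_ig_i}_*\ge S_t-1$.

For any fixed $P\subseteq\{1,\dots,t\}$, we claim that
\begin{equation}\label{eq:tail}
\Big\lVert\sum_{i\in P}\sigma_ig_i\Big\rVert_*\le S_{|P|}+Y_P,\qquad \E Y_P=0,\quad \E Y_P^2\le t .
\end{equation}
To see this, define $U_p(x)$ like $S_p$, with $x\in X^*$ added inside the norm. Then $U_p$ is $1$-Lipschitz, and $\frac12(U_{p-1}(x+g)+U_{p-1}(x-g))\le U_p(x)$ whenever $\norm g_*\le1$. So $U_{p-1}(x+\sigma g)\le U_p(x)+\sigma y$, where $|y|\le1$ and $y$ does not depend on $\sigma$. Iterating over the steps of $P$ proves \eqref{eq:tail}.

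As $t\to\infty$, we have $Y_P/S_t\to0$ in probability. When $P$ is the full set, the slack in \eqref{eq:tail} is non-negative and has mean at most $1$. So $\norm{\sum_i\sigma_ig_i}_*/S_t\to1$ in probability.

Split the $t$ steps into $B$ consecutive groups of size at most $\lceil t/B\rceil$. Let $Q_l$ be $B^\alpha/S_t$ times the sum of $\sigma_ig_i$ over group $l$. By \eqref{eq:record} and \eqref{eq:tail}, for large $t$ the following event has probability at least $1/2$:
\[
\Big\lVert\sum_{l\in I}Q_l\Big\rVert_*\le2|I|^{\alpha_0}\ \text{ for all }I\subseteq\{1,\dots,B\},\qquad
\Big\lVert\sum_{l\le B}Q_l\Big\rVert_*>\frac{B^{\alpha_0}}2 .
\]
On this event choose $w^\circ\in\W$ with $\sum_l\ip{Q_l}{w^\circ}\ge B^{\alpha_0}/2$. Let $I=\{l:\ip{Q_l}{w^\circ}\ge B^{-1/q}/4\}$. Then $B^{\alpha_0}/2\le2|I|^{\alpha_0}+B^{\alpha_0}/4$, so $|I|\ge B/64=N$.

Hence there is a fixed set $I_0$ of size $N$ such that, with probability at least $2^{-B-1}$, the event holds and $I_0\subseteq I$. Condition on this, and let the $Z_i$ be the $Q_l$ with $l\in I_0$, in order. The first two properties follow.

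For the third, let $w\in\W$ be any function of the earlier groups. Before conditioning, orthogonality of martingale differences gives $\E\ip{Q_l}{w}^2\le B^2t/S_t^2$. Conditioning multiplies this by at most $2^{B+1}$, and the result tends to $0$ as $t\to\infty$.
\end{proof}

\begin{lemma}\label{lem:smooth}
Let $V,k,\delta,\mu$ be as in the proof of Theorem~\ref{thm:lower}. For a convex $h:\R^V\to\R$ that is $2k$-Lipschitz in $\ell_\infty$, define
\[
\Sm h(u)=\min_y\big\{h(u+y)+(2k/\mu)\norm y_{2k}^2\big\}.
\]
\begin{enumerate}
\item[(a)] $\Sm h$ is convex and $2k$-Lipschitz in $\ell_\infty$, and $\max\{h-\delta/16,\inf h\}\le\Sm h\le h$.
\item[(b)] $\Sm h$ is $(Ck^3/\delta)$-smooth in $\ell_\infty$.
\item[(c)] If $\tilde h$ is another such function and $h(u)>\tilde h(u)+\delta/8$, then $\Sm\max\{h,\tilde h\}=\Sm h$ near $u$.
\end{enumerate}
\end{lemma}

\begin{proof}
This is a variant of the smoothing in \cite{GN}. Comparing with $y=0$ shows that every minimizer has $\norm y_\infty\le\norm y_{2k}\le\mu$. Since $2k\mu=\delta/16$, this gives the bounds in (a). Infimal convolution preserves convexity and the Lipschitz constant. For (c), we have $h\ge\tilde h$ within $\ell_\infty$-distance $\mu$ of every point near $u$, so the two minima agree there.

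For (b), use the inequality $\norm{y+d}_s^2+\norm{y-d}_s^2\le2\norm y_s^2+2(s-1)\norm d_s^2$, valid for $s\ge2$ \cite{BCL}. Let $y$ be optimal at $u$, and use $y\mp d$ at $u\pm d$. Since $|V|\le e^{2k}$,
\[
\Sm h(u+d)+\Sm h(u-d)-2\Sm h(u)\le\frac{8k^2}\mu\norm d_{2k}^2\le\frac{Ck^3}\delta\norm d_\infty^2 .
\]
A convex function whose second differences are at most $C'\norm d^2$ is differentiable, with a $2C'$-Lipschitz gradient.
\end{proof}

\end{document}
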